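# A SHORT PROOF, WITHOUT CONVEXITY, OF THE NON-OCCURRENCE OF THE LAVRENTIEV GAP FOR A STATE CONSTRAINED CONTROL PROBLEM WITH FREE FINAL POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(y,u)=\int_t^T\Lambda(s,y(s),u(s))\,ds$, with $\Lambda$ measurable and valued in $[0,+\infty]$. The pairs $(y,u)$ solve $y'=b(y)u$, with $b$ Borel and locally bounded, under an initial condition, a state constraint and a conic control constraint. Suppose that $\Lambda$ satisfies the local Lipschitz Condition (S) in time, that its effective domain is independent of time and star-shaped in the control, and that, where finite, $\Lambda$ is bounded for small controls along a given trajectory of finite energy. Mariconda proved that there is no Lavrentiev gap at that trajectory if $\Lambda$ is also radially convex in the control. We give a short proof based on the change of variables formula. It does not use convexity, and it yields convergence of the energies and $W^{1,1}$ convergence of the trajectories with no Lipschitz assumption on $b$.

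**Keywords.** Bounded controls; Extended valued Lagrangian; Lavrentiev gap; Reparametrization; State constraint.

**2020 Mathematics Subject Classification.** 49N60, 49J45.

## 1. Introduction

Consider an energy
$$J(y)=\int_t^T\Lambda(s,y(s),y'(s))\,ds$$
on absolutely continuous curves with prescribed boundary data. Its infimum may increase when only Lipschitz curves are allowed. This is the Lavrentiev phenomenon, and the examples of Manià [6] and of Ball and Mizel [2] exhibit it for polynomial Lagrangians. A standard way to exclude it is to approximate each curve of finite energy by Lipschitz curves of almost the same energy. Two constructions of such approximations are relevant here.

Alberti and Serra Cassano [1] treat autonomous Lagrangians under a local boundedness condition, and Mariconda [9] extends their method to non-autonomous ones. The curve is first replaced by a Lusin type approximation, which is affine on each component of a small open set. On that set the speed is then reduced below a fixed constant. No convexity is needed, but the affine pieces leave the original curve and may violate a state constraint.

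Cellina, Ferriero and Marchini [3] only reparametrize the curve, so that state constraints are preserved, but they assume convexity in the velocity. Mariconda [7, 10] weakens this to radial convexity. In [8, Theorem 3.1] he gives a simplified argument for problems with one end-point condition and dynamics $y'=b(y)u$, where the aim is to approximate with bounded controls. On the set $\{|u|>k\}$ the motion is slowed until the control has norm $k$, and the cost of doing so is estimated by a subgradient inequality. That proof has fourteen steps and relies on a lemma bounding radial subgradients and on an approximation lemma from [5]. The elementary exposition by Cerf and Mariconda [4], for scalar, autonomous, $C^1$ Lagrangians and two end-point conditions, also slows down to speed $k$ and uses convexity.

The purpose of this note is to give a simpler proof of [8, Theorem 3.1]. On $\{|u|>k\}$ we slow the motion until the control has a *fixed* norm $r$, at which the hypotheses give $\Lambda\le M$. The time then spent on this part of the curve is at most
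$$\delta_k=\frac1r\int_{\{|u|>k\}}|u|\,ds,$$
which tends to $0$, and the energy spent there is at most $M\delta_k$. This observation replaces all the convex analysis, and shows that radial convexity can be deleted from the theorem.

The use of a fixed speed comes from [1] (see also [9, Section 4]). Reparametrizing the given pair on $\{|u|>k\}$, and absorbing the resulting delay by Condition (S), is the scheme of [8]. Our contribution is to combine the two, after which neither the Lusin approximation nor convexity is needed.

Sections 2 and 3 contain the setting and the statements, and Section 4 the proof. Section 5 gives a nonconvex example in which the energies converge with speed $r$ and diverge with speed $k$.

## 2. Assumptions, gap and phenomenon

The setting is that of [8, Section 2].

### 2.1. Basic Assumptions

The data are the following.

- An interval $I=[t,T]$ with $t<T$, a point $X\in\mathbb R^n$ and a set $\mathscr S\subset\mathbb R^n$.
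- A cone $\mathscr U\subset\mathbb R^m$, meaning that $\lambda\mathscr U\subset\mathscr U$ for all $\lambda>0$.
- A Borel map $b:\mathbb R^n\to L(\mathbb R^m;\mathbb R^n)$ that is bounded on bounded sets.
- A Lagrangian $\Lambda:I\times\mathbb R^n\times\mathbb R^m\to[0,+\infty]$ that is Lebesgue–Borel measurable in $(s,(z,v))$. In particular, $\Lambda(s,y(s),u(s))$ is Lebesgue measurable in $s$ whenever $y$ and $u$ are.

A pair $(y,u)\in W^{1,1}(I;\mathbb R^n)\times L^1(I;\mathbb R^m)$ is *admissible* if
$$y'=b(y)u\ \text{ a.e.},\qquad y(t)=X,\qquad y(I)\subset\mathscr S,\qquad u\in\mathscr U\ \text{ a.e.},\tag{D}$$
and its energy
$$F(y,u):=\int_I\Lambda(s,y(s),u(s))\,ds$$
is finite. Problem $(\mathscr P)$ is to minimize $F$ on the set $\mathscr A$ of admissible pairs, which is assumed to be nonempty.

### 2.2. Notation

We write $B^d_r=\{x\in\mathbb R^d:|x|\le r\}$ and $\operatorname{Dom}(\Lambda)=\{\Lambda<+\infty\}$. The norms of $L^1$ and $L^\infty$ on $I$ are $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

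### 2.3. The gap at a pair and the phenomenon

**Definition 2.1.** There is *no Lavrentiev gap* at $(y,u)\in\mathscr A$ if there are pairs $(y_k,u_k)\in\mathscr A$, with $y_k$ Lipschitz and $u_k$ essentially bounded, such that
$$\limsup_{k\to\infty}F(y_k,u_k)\le F(y,u),\qquad \|y_k-y\|_\infty+\|u_k-u\|_1\to0 .$$
The *Lavrentiev phenomenon does not occur* for $(\mathscr P)$ if the infimum of $F$ on $\mathscr A$ is unchanged when the controls are required to be essentially bounded.

### 2.4. Condition (S)

**Condition (S).** For each $K\ge0$ there exist $\kappa,\beta\ge0$, $\gamma\in L^1(I)$ and $\varepsilon_*>0$ with the following property. For a.e. $s\in I$, if $z\in B^n_K$, $(s,z,v)\in\operatorname{Dom}(\Lambda)$ and $s_1,s_2\in I\cap[s-\varepsilon_*,s+\varepsilon_*]$, then
$$|\Lambda(s_2,z,v)-\Lambda(s_1,z,v)|\le\big(\kappa\Lambda(s,z,v)+\beta|v|+\gamma(s)\big)\,|s_2-s_1|.\tag{2.1}$$

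**Remark 2.2.** In [8, (2.3)] the middle term is printed as $b(z)v$, while the proof there uses $\beta|v|$. A version with a multiple of $|b(z)v|$ implies (2.1), because $b$ is bounded on $B^n_K$. Both readings are therefore covered.

### 2.5. Structure of the effective domain

We keep the standing assumptions of [8, §2.5] on the effective domain: for some $D_\Lambda\subset\mathbb R^n\times\mathbb R^m$,
$$\operatorname{Dom}(\Lambda)=I\times D_\Lambda,\qquad (z,v)\in D_\Lambda,\ 0<\lambda\le1\ \Longrightarrow\ (z,\lambda v)\in D_\Lambda.\tag{2.2}$$
They hold automatically when $\Lambda$ is real valued. We do **not** impose the radial convexity assumption (RC) of [8], namely the convexity of $0<\lambda\mapsto\Lambda(s,z,\lambda v)$.

## 3. Absence of the gap and of the phenomenon

### 3.1. Absence of the gap

**Theorem 3.1 (No Lavrentiev gap at $(y,u)$).** *Let the Basic Assumptions, Condition* (S) *and* (2.2) *hold. Let $(y,u)\in\mathscr A$ satisfy:*

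$(\mathrm B^w_{y,\Lambda})$ *For some $r>0$ and $M\ge0$, we have $\Lambda\le M$ on $\big(I\times y(I)\times(B^m_r\cap\mathscr U)\big)\cap\operatorname{Dom}(\Lambda)$.*

*Then there is no Lavrentiev gap at $(y,u)$. More precisely, there are pairs $(y_k,u_k)\in\mathscr A$ with bounded controls such that:*

1. *$y_k$ is Lipschitz, and $y_k=y\circ\psi_k$ for an injective $1$-Lipschitz map $\psi_k:I\to I$;*
2. *$F(y_k,u_k)\to F(y,u)$;*
3. *$u_k\to u$ in $L^1(I;\mathbb R^m)$, and $y_k\to y$ uniformly and in $W^{1,1}(I;\mathbb R^n)$.*

**Remark 3.2.** This statement contains [8, Theorem 3.1]. That theorem assumes (RC) in addition, asserts only the $\limsup$ inequality in Claim 2, and obtains the $W^{1,1}$ convergence when $b$ is Lipschitz.

**Remark 3.3.** Assumption (2.2) is not repeated in the statement of [8, Theorem 3.1], but it is used in its proof and cannot be omitted, even under (RC). Take $n=m=1$, $b=1$, $I=[0,1]$, $X=0$ and $\mathscr S=\mathscr U=\mathbb R$. Let $\Lambda(z,v)$ be $0$ if $2zv=1$ and $+\infty$ otherwise. All the other hypotheses hold, yet the only admissible trajectories are $\pm\sqrt s$. A similar example appears in [9, Section 3.2].

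### 3.2. Absence of the phenomenon

We also recover [8, Corollary 3.3], again without (RC).

**Corollary 3.4 (No Lavrentiev phenomenon).** *Let the Basic Assumptions, Condition* (S) *and* (2.2) *hold. Suppose that for each $K>0$ one can find $r_K>0$ such that $\Lambda$ is bounded on*
$$\big(I\times(B^n_K\cap\mathscr S)\times(B^m_{r_K}\cap\mathscr U)\big)\cap\operatorname{Dom}(\Lambda).$$
*Then the Lavrentiev phenomenon does not occur for $(\mathscr P)$.*

*Proof.* If $(y,u)\in\mathscr A$ and $K>\|y\|_\infty$, then $y(I)\subset B^n_K\cap\mathscr S$, so Theorem 3.1 applies. Hence $F(y,u)$ is a limit of energies of admissible pairs with bounded controls. □

## 4. Proof of Theorem 3.1

### 4.1. Change of variables

Besides dominated convergence and the density of continuous functions in $L^1$, we use the classical substitution rule (see [11, Theorem 7.26] and the special case that follows it).

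**Proposition 4.1.** *Let $\varphi:[a,c]\to\mathbb R$ be increasing and absolutely continuous. Let $g$ be Lebesgue measurable on $[\varphi(a),\varphi(c)]$, and either integrable or valued in $[0,+\infty]$. Then*
$$\int_{\varphi(a)}^{\varphi(c)}g(s)\,ds=\int_a^c g(\varphi(\tau))\,\varphi'(\tau)\,d\tau .$$

### 4.2. The proof

After changing $u$ on a null set, we may assume that it is Borel and takes all its values in $\mathscr U$. Let $\kappa,\beta,\gamma,\varepsilon_*$ be given by Condition (S) for $K=\|y\|_\infty$.

*i) The change of time.* For integers $k\ge r$, set
$$S_k:=\{\tau\in I:|u(\tau)|>k\},\qquad w_k:=\begin{cases}|u|/r&\text{on }S_k,\\ 1&\text{on }I\setminus S_k,\end{cases}\qquad \varphi_k(\tau):=t+\int_t^\tau w_k .$$
Since $u$ is integrable,
$$\delta_k:=\int_{S_k}w_k=\frac1r\int_{S_k}|u|\longrightarrow0 .$$
Discarding finitely many indices, we assume that $\delta_k\le\varepsilon_*$.

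As $w_k\ge1$, the range of $\varphi_k$ contains $I$, and $\psi_k:=\varphi_k^{-1}|_I$ is an injective $1$-Lipschitz map of $I$ onto $I_k:=[t,\psi_k(T)]\subset I$. As $\|w_k-1\|_1\le\delta_k$, we have
$$|\varphi_k(\tau)-\tau|\le\delta_k,\qquad|\psi_k(s)-s|\le\delta_k\qquad(\tau,s\in I).\tag{4.1}$$
Define
$$y_k:=y\circ\psi_k,\qquad u_k:=\frac{u}{w_k}\circ\psi_k .$$
Each of the remaining steps applies Proposition 4.1 once, with $\varphi=\varphi_k$.

*ii) The constraints.* The control $u_k$ is Borel and takes values in the cone $\mathscr U$. Also $|u_k|\le k$, because $|u|/w_k$ equals $r$ on $S_k$ and is at most $k$ elsewhere. Moreover $y_k(I)\subset y(I)\subset\mathscr S$. Since $y(I)$ is bounded, so is the Borel function $b(y_k)u_k$, and for every $s\in I$,
$$\int_t^s b(y_k)u_k=\int_t^{\psi_k(s)}b(y)u=y_k(s)-X .$$
Thus $y_k$ is Lipschitz and $(y_k,u_k)$ satisfies (D). In particular, Claim 1 holds.

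*iii) Convergence in energy.* The change of variables gives
$$F(y_k,u_k)=\int_{I_k\cap S_k}\Lambda\Big(\varphi_k,y,\frac{u}{w_k}\Big)w_k\,d\tau+\int_{I_k\setminus S_k}\Lambda(\varphi_k,y,u)\,d\tau .\tag{4.2}$$
The function $\ell(\tau):=\Lambda(\tau,y(\tau),u(\tau))$ is integrable, so $(y,u)\in D_\Lambda$ a.e. By (2.2), it follows that $(\varphi_k,y,u/w_k)\in\operatorname{Dom}(\Lambda)$ a.e. on $I_k$. On $S_k$ we have $u/w_k\in B^m_r\cap\mathscr U$. Hence, by $(\mathrm B^w_{y,\Lambda})$, the first integral in (4.2) lies between $0$ and $M\delta_k$.

For the second integral, (4.1) allows us to apply (2.1) with $s=s_1=\tau$ and $s_2=\varphi_k(\tau)$. This gives
$$|\Lambda(\varphi_k,y,u)-\ell|\le\delta_k h\quad\text{a.e. on }I_k,\qquad h:=\kappa\ell+\beta|u|+|\gamma|\in L^1(I).$$
Therefore
$$\Big|F(y_k,u_k)-\int_{I_k\setminus S_k}\ell\,\Big|\le\big(M+\|h\|_1\big)\,\delta_k .\tag{4.3}$$
In particular $F(y_k,u_k)$ is finite, so $(y_k,u_k)\in\mathscr A$. Each of the sets $S_k$ and $I\setminus I_k$ has measure at most $\delta_k$, so the integral in (4.3) tends to $\int_I\ell=F(y,u)$. This proves Claim 2.

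*iv) Convergence in norm.* Let $f:I\to\mathbb R^d$ be Borel and integrable, and put $f_k:=(f/w_k)\circ\psi_k$. For every continuous $g:I\to\mathbb R^d$,
$$\|f_k-g\circ\psi_k\|_1=\int_{I_k}|f-g\,w_k|\,d\tau\le\|f-g\|_1+\delta_k\|g\|_\infty .$$
By (4.1), $g\circ\psi_k\to g$ uniformly, so $\limsup_k\|f_k-f\|_1\le2\|f-g\|_1$. Since continuous functions are dense in $L^1$, we get $f_k\to f$ in $L^1$.

The choice $f=u$ gives $u_k\to u$ in $L^1$. The choice $f=b(y)u$, for which $f_k=b(y_k)u_k$, gives $y_k'\to y'$ in $L^1$. Finally, $y_k(t)=y(t)$ implies $\|y_k-y\|_\infty\le\|y_k'-y'\|_1\to0$. This proves Claim 3. □

**Remark 4.2.** Estimate (4.3) bounds $F(y_k,u_k)-F(y,u)$ from above by a constant times $\int_{\{|u|>k\}}|u|$. Under (RC), the construction in [8] gives an upper bound of order $1/k$; see (4.6) and (4.24) there. That rate is not part of the statement of [8, Theorem 3.1], and we do not claim it for our sequence.

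## 5. An explicit sequence for a nonconvex Lagrangian

Without (RC), the sequence built in [8] may fail to converge in energy, so the change of speed is essential to the argument. The Lagrangian below is a variant of those in [6] and [4, Example 2].

**Example 5.1.** Let $n=m=1$, $b=1$, $I=[0,1]$, $X=0$, $\mathscr S=\mathscr U=\mathbb R$ and
$$\Lambda(z,v)=(2zv-1)^2v^4 .$$
The trajectory $y(s)=\sqrt s$ has zero energy, and Theorem 3.1 applies with $r=1$. Up to a null set, $S_k=\,]0,1/(4k^2)[$. Running through the arc $y(S_k)$ at a constant speed $c\in[1,k]$ produces
$$y_{k,c}(s)=\begin{cases}cs&\text{if }0\le s\le\dfrac1{2kc},\\[2mm] \sqrt{s-\dfrac1{2kc}+\dfrac1{4k^2}}&\text{if }\dfrac1{2kc}\le s\le1 .\end{cases}$$
The Lagrangian vanishes along the second piece, so
$$F(y_{k,c},y_{k,c}')=c^4\int_0^{1/(2kc)}(2c^2s-1)^2\,ds .$$
The sequence of Section 4 corresponds to $c=1$, and its energy is at most $1/(2k)$. The sequence of [8] corresponds to $c=k$, and its energy equals $k^2/6$.
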